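# HIGHER-ORDER MONTE CARLO INTEGRATION WITH LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of Hölder smoothness $s$ on the $d$-dimensional unit cube is to be integrated from its values at $n$ independent uniform points. The data are read once with memory $m$, where $C\log n\le m\le n$. All bounds hold up to powers of $\log n$. For quadrature rules that operate linearly on the values and have polynomially bounded weights, the least mean-square error is shown to be $(nm)^{-s/d-1/2}$ when $s>d/2$ and $n^{-1}m^{-2s/d}$ otherwise. The same holds for stationary random fields with the corresponding spectral decay. For every $s>d/2$ a nonlinear algorithm is constructed that improves on all these rules by a power of $n/m$ on the Hölder class; for $s\le d/2$ no algorithm does so. No algorithm reaches the unrestricted rate $n^{-2s/d-1}$ unless $m$ is of order $n$. The exact order for nonlinear algorithms with $s>d/2$ is left open.

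**Key words.** Monte Carlo integration, random nodes, memory, nonlinear algorithms, rate of quadratic-mean convergence

**AMS subject classifications.** 65D30, 65C05, 68Q17, 60G12

## 1. Introduction, results, and discussion

Let $X_1,\dots,X_n$ be independent and uniform on $D=[0,1)^d$. The average of $f(X_1),\dots,f(X_n)$ estimates

$$I(f)=\int_D f(x)\,dx$$

with a mean-square error of order $n^{-1}$. It uses each observation once and keeps a single number.

Yakowitz, Krimmel, and Szidarovszky [12] showed that for $d=1$ and $f\in C^2$ the error drops to $O(n^{-4})$ if the sample is sorted, the endpoints are added, and the trapezoidal rule is applied. Masry and Cambanis [7] found the asymptotic constant and extended the result to processes with one quadratic-mean derivative. They concluded that random nodes are inferior to equidistant ones by a constant factor in the sample size. Krieg, Novak, and Sonnleitner [6] later proved, for Sobolev classes in any dimension, that independent uniform nodes attain the best order available to any randomized method. For smoothness $s$ this is Bakhvalov's order $n^{-s/d-1/2}$ [1].

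These comparisons leave out the cost of storage. An equidistant rule, or a stratified rule such as Haber's [4], can be accumulated in a few registers. The rules just mentioned keep the whole sample. In this paper we ask how much of their accuracy survives when the sample cannot be kept.

We consider two kinds of methods.

(i) An *algorithm with memory $m$* has states $M_t\in\{0,1\}^m$, with $M_0$ fixed and

$$M_t=\Phi_t(M_{t-1},X_t,f(X_t)).\tag{1.1}$$

Its output $Z$ is a function of $M_n$.

(ii) A *linear rule with memory $m$* has a control $c_t\in\{0,1\}^m$ and exact real registers $v_t\in\mathbb R^m$, with $c_0$ fixed, $v_0=0$, and

$$c_t=\Phi_t(c_{t-1},X_t),\qquad v_t=A_t(c_{t-1},X_t)\,v_{t-1}+b_t(c_{t-1},X_t)\,f(X_t).\tag{1.2}$$

Its output is the first coordinate of $v_n$, which is a quadrature formula $Z=\sum_t w_tf(X_t)$. The weights may have either sign and may depend on all the nodes. We require $|w_t|\le n^\kappa$ for every node sequence, where $\kappa\ge1$ is any fixed number.

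In both cases the maps are arbitrary measurable maps. They may also depend on an independent random seed, which is not charged to the memory.

Fix $s>0$ and put $\alpha=s/d$. Let $F$ be the unit ball of the Hölder space $C^{k,s-k}(\bar D)$, where $k=\lceil s\rceil-1$. We denote by $\mathcal E(n,m)$ and $\mathcal E_{\rm lin}(n,m)$ the infimum of $\sup_{f\in F}E[Z-I(f)]^2$ over the methods (i) and (ii), respectively.

A *field of smoothness $s$* is a measurable, zero-mean, second-order stationary random field, independent of the nodes and the seed, whose spectral density lies between two positive multiples of $(1+|\omega|)^{-2s-d}$.

Throughout, $\Lambda=\log_2n$. Constants $C,c>0$ depend only on $s,d,\kappa$ and the spectral bounds. We write $A\lesssim B$ for $A\le C\Lambda^CB$, and $A\approx B$ when both $A\lesssim B$ and $B\lesssim A$. We assume that $n$ is large and $C\Lambda\le m\le n$.

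The first result gives the order of the best linear rule for every amount of memory.

**THEOREM 1.** *We have*

$$\mathcal E_{\rm lin}(n,m)\approx\begin{cases}(nm)^{-\alpha-1/2},& s>d/2,\\ n^{-1}m^{-2\alpha},& s\le d/2.\end{cases}\tag{1.3}$$

*The same formula gives the least mean-square error of linear rules with memory $m$ for any field of smoothness $s$. The upper bound in (1.3) also holds for $\mathcal E(n,m)$.*

Without a limit on memory, nonlinear methods cannot improve the order for $F$. For a Gaussian field they cannot improve anything, since the conditional mean is linear. With limited memory this is no longer so.

**THEOREM 2.** *Let $s>d/2$. Put $\bar\alpha=\max(1,\alpha)$, $\beta=\min(1,1/s)$, and*

$$\gamma=\frac{\beta\,(2\alpha-\bar\alpha)}{2\,(3+\bar\alpha-\beta)}>0.$$

*Then*

$$\mathcal E(n,m)\lesssim (nm)^{-\alpha-1/2}\,(m/n)^{\gamma}.\tag{1.4}$$

The third result limits what any algorithm can do.

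**THEOREM 3.** *For every $s>0$,*

$$\mathcal E(n,m)\gtrsim\frac1{n\,m^{2\alpha}+m\,n^{2\alpha}},\tag{1.5a}$$

$$\mathcal E(n,m)\gtrsim (nm)^{-\alpha-1}.\tag{1.5b}$$

*The bound (1.5a) also holds for the mean-square error of every algorithm with memory $m$ applied to a Gaussian field of smoothness $s$.*

Comparing the three theorems gives the following.

**COROLLARY.** (a) *If $s\le d/2$, then $\mathcal E(n,m)\approx\mathcal E_{\rm lin}(n,m)$. If $s>d/2$, then $\mathcal E(n,m)\lesssim(m/n)^\gamma\,\mathcal E_{\rm lin}(n,m)$.*

(b) *For every $s$ and $d$, a sequence $m=m(n)$ satisfies $\mathcal E(n,m)\lesssim n^{-2\alpha-1}$ if and only if $m\gtrsim n$.*

The first line of (1.3) says that, for linear rules, $n$ random nodes with memory $m$ are worth $N=\sqrt{nm}$ nodes of an optimal randomized design. The reason is that one must wait about $N$ steps to see a point in a given cell of volume $1/N$, and only $m$ cells can be attended to at once. The lower bound shows that no other use of the registers does better. In an accurate rule, almost all the weight must lie on about $nm/N$ of the nodes.

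The algorithm of Theorem 2 avoids this constraint by writing each function value as a multiple of a small step plus a remainder. The remainders are small, so they can be averaged over nodes that arrive in any order. The multiples can usually be deduced from a coarse approximation, so only a few nodes have to be waited for. We do not claim that $\gamma$ is best possible. By (1.5b), however, polylogarithmic memory always reduces the exponent from $2\alpha+1$ to at most $\alpha+1$.

The closest earlier work concerns Boolean functions of $N$ bits that are read at independent random positions. Raz and Zhan [9] introduced this model and proved a quadratic time–space tradeoff for zero-error computation. Dinur [3] extended it to bounded error. The bound (1.5b) is essentially a translation of Dinur's result for parity, and we include a short proof only for completeness.

Quan and Lin [8] study the memory needed to estimate an entire regression function in one pass, and [2] surveys estimation with limited memory. In our problem the answer is one number, so its size explains none of the memory requirement.

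Several standard ideas enter the proofs:

- Our conditional independence arguments use the rectangle property of communication protocols.
- The randomly shifted rounding in §3 is the dither of [11]. Its use to make rounding insensitive to small errors goes back at least to [10].
- Estimate (4.5) is a relative of the correlation bound of Hadar, Liu, Polyanskiy, and Shayevitz [5].
- Substitutes for score terms, which we use in §4, also appear in [13] for a different streaming problem.

*Example.* Masry and Cambanis illustrate their result with the stationary process whose covariance is $(1+b|t|)e^{-b|t|}$. Its spectral density is a multiple of $(b^2+\omega^2)^{-2}$, so $d=1$ and $s=3/2$. By Theorem 1 the best linear rule with memory $m$ has mean-square error

$$\approx (nm)^{-2}.$$

The trapezoidal rate $n^{-4}$ is the endpoint $m=n$ of this law, and a few registers give $n^{-2}$. If the process is Gaussian, (1.5a) shows that every algorithm that obtains the rate $n^{-4}$ from the random nodes needs $m\gtrsim n$ bits.

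For nonrandom integrands with $d=1$ and $s=2$, linear rules reach $n^{-4}$ precisely when $m\gtrsim n^{3/5}$. Table 1 compares the bounds for polylogarithmic memory.

TABLE 1. *Exponents $r$ in the mean-square error $n^{-r}$ for the class $F$, $d=1$. The last three columns are for polylogarithmic memory.*

| $s$ | unlimited memory | best linear rule | Theorem 2 | limit for all algorithms |
|---|---|---|---|---|
| 1 | 3 | 3/2 | 5/3 | 2 |
| 3/2 | 4 | 2 | 49/23 | 5/2 |
| 2 | 5 | 5/2 | 47/18 | 3 |

## 2. The error of linear rules

This section proves Theorem 1. We first collect some facts that are also used later.

Let $\mathcal D_\ell$ be the partition of $D$ into $N_\ell=2^{\ell d}$ half-open dyadic cubes, and put $a_\ell=2^{-\ell s}=N_\ell^{-\alpha}$. For a cube $Q$, let $Q^*$ be the concentric cube with three times the side. Each point lies in at most $3^d$ of the sets $Q^*$, $Q\in\mathcal D_\ell$.

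Let $\psi$ be a fixed smooth function with compact support, and put $\psi_j(x)=\psi(2^\ell x-j)$ for $j\in\mathbb Z^d$. Scaling and bounded overlap give

$$\Big\|\sum_j u_j\psi_j\Big\|_{C^{k,s-k}}\le Ca_\ell^{-1}\max_j|u_j|,\qquad \Big\|\sum_j u_j\psi_j\Big\|^2_{H^{s+d/2}}\le Ca_\ell^{-2}\sum_j u_j^2.\tag{2.1}$$

By duality, the second inequality implies that for a field $f$ of smoothness $s$ and a finite signed measure $\nu$ on $D$,

$$a_\ell^2\sum_j\nu(\psi_j)^2\le C\int|\hat\nu(\omega)|^2(1+|\omega|)^{-2s-d}\,d\omega\le C\,E\,\nu(f)^2.\tag{2.2}$$

**LEMMA 1.** *There is a power of two $q=q(s,d)$ with the following property. Let $Q\in\mathcal D_\ell$, with $N_\ell\le Cn$, be cut into $q^d$ congruent subcubes, and let $x_i$ be a point of the $i$th subcube. Let $\tilde x_i$ be $x_i$ truncated to $C\Lambda$ binary digits. Let $p$ be the least-squares polynomial of degree $\lceil s\rceil$ for the data $(\tilde x_i,f(x_i))$.*

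*Then $p(x)$ is a linear combination of the $f(x_i)$ with coefficients bounded on $Q$. For $f\in F$ we have on $Q$*

$$|f-p|\le C_0a_\ell,\qquad\text{and, if }s>1,\qquad|\nabla(f-p)|\le C2^{-\ell(s-1)}.$$

*These bounds persist if the values are rounded to $C\Lambda$ digits. For a field of smoothness $s$ we have $E[f(x)-p(x)]^2\le Ca_\ell^2$ on $Q$.*

*Proof.* For large $q$, Markov's inequality shows that the maximum modulus on $Q$ of a polynomial of degree $\lceil s\rceil$ is at most twice its maximum modulus at the $\tilde x_i$. Hence the least-squares map is bounded and reproduces these polynomials. Subtracting a Taylor polynomial gives the bounds for $f\in F$, since the rounding contributes only a large negative power of $n$.

Apart from the rounding, the error on $e^{i\omega\cdot x}$ is at most $C\min(1,2^{-\ell}|\omega|)^{\lceil s\rceil+1}$. Integrating its square against the spectral density gives the last claim. □

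To *fit* a cube means to record the next node that falls in each of its subcubes and to form $p$. This takes $C\Lambda$ bits. It also takes at most $C\Lambda N_\ell$ steps, except with a probability smaller than any prescribed power of $1/n$.

*Proof of Theorem 1.*

*The upper bound.* Put $G=\lfloor cm/\Lambda\rfloor$. Let $N=N_\ell$ be maximal subject to $N\le G$ if $s\le d/2$, and subject to $N^2\le cnG/\Lambda$ if $s>d/2$. Divide $\mathcal D_\ell$ into $K=\lceil N/G\rceil$ groups of at most $G$ cubes. Give each group $2b$ consecutive observations, where $b=\lfloor n/(2K)\rfloor$. For small $c$ we have $b\ge C\Lambda N$.

During the first $b$ steps, fit all cubes of the group, keeping the truncated nodes in the control and the values in registers. Put $p=0$ on any cube whose fit is incomplete. Add the integral of $p$ over the group to an accumulator. During the next $b$ steps, add $b^{-1}[f(X_t)-p(X_t)]$ whenever $X_t$ falls in the group.

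This is a linear rule with memory $m$ and bounded weights. Given $f$ and the fitting stages it is unbiased, with variance at most $b^{-1}\int_D(f-p)^2$. By Lemma 1 its mean-square error is at most $CN^{-2\alpha}/b$.

If $s\le d/2$, then $N\approx m$ and $b\approx n$. If $s>d/2$, then $b\ge N\approx\sqrt{nm}$. This gives the upper bound in (1.3). Rounding the $O(G)$ registers to $C\Lambda$ digits gives the same bound for $\mathcal E(n,m)$.

*The lower bound: notation.* By appending observations that are ignored, we may assume that $n$ is a power of two. For $Q\in\mathcal D_\ell$, let $\psi_Q$ be a rescaled copy of a fixed smooth function with $1_Q\le\psi_Q\le1_{Q^*}$. Define

$$V_\ell=\sum_{Q\in\mathcal D_\ell}E\Big[\sum_tw_t\psi_Q(X_t)-I(\psi_Q)\Big]^2.$$

If the rule has mean-square error at most $\delta^2$, then

$$V_\ell\le C\delta^2N_\ell^{2\alpha}.\tag{2.3}$$

For a field this is (2.2). For the class $F$ it follows by averaging over $f=ca_\ell\sum_Q\pm\psi_Q$ with independent signs.

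Put $\Gamma=C_1\Lambda^2nm$, with $C_1$ large. Let $\ell_0$ be the first level with $N_\ell\ge\max(m,8\cdot3^d)$, and let $L$ be the first level with $N_\ell^2\ge 8\cdot3^d\Gamma$. We shall prove that every linear rule with memory $m$ satisfies

$$\sum_{\ell=\ell_0}^L(\Gamma V_\ell/N_\ell)^{1/2}\ge c.\tag{2.4}$$

With (2.3), this gives $\delta\,\Gamma^{1/2}\sum_{\ell_0}^LN_\ell^{\alpha-1/2}\ge c$. The largest term is the last one if $\alpha>1/2$ and the first one otherwise, and (1.3) follows. By Jensen's inequality it suffices to prove (2.4) for a fixed seed.

*Reduction to finitely many states.* The weights are generated by the backward recursion

$$r_n=(1,0,\dots,0)^T,\qquad r_{t-1}=A_t^Tr_t,\qquad w_t=b_t^Tr_t.\tag{2.5}$$

For a reachable value $c$ of $c_t$ and $r\in\mathbb R^m$, let $\|r\|_{t,c}$ be the supremum of $\max_{i\le t}|w_i|$ when (2.5) is started from $r_t=r$. The supremum is over all $x_1,\dots,x_t$ that lead to $c$. This is a seminorm on the subspace where it is finite.

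The actual $r_t$ depends only on $c_t$ and the later nodes, so $\|r_t\|_{t,c_t}\le n^\kappa$. Also, for every $r$,

$$\|A_t^Tr\|_{t-1,c_{t-1}}\le\|r\|_{t,c_t},\qquad|b_t^Tr|\le\|r\|_{t,c_t}.$$

For each $(t,c)$ choose an $n^{-10}$-net of the ball of radius $n^\kappa+1$, with at most $n^{Cm}$ points. Run (2.5), rounding to the appropriate net after each step, and call the result $\tilde r_t$. The two inequalities above show that the rounding errors at most add. Each weight therefore changes by at most $n^{-9}$, which changes the left side of (2.4) by $o(1)$. From now on $w_t$ denotes the modified weight.

Put $S_t=(c_t,\tilde r_t)$, and for a time interval $J=(u,v]$ put $S_J=(S_u,S_v)$. Then $S_J$ takes at most $2^{m'}$ values, where $m'=Cm\Lambda$.

Consider any partition of $(0,n]$ into intervals, with prescribed states at all endpoints. These states occur if and only if the nodes of each interval carry the prescribed control forward and the prescribed vector $\tilde r$ backward. This is a product event. Hence:

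(P) *Given the states at all endpoints, the node sequences of the different intervals are independent. The law of the sequence on $J$ depends only on $S_J$. The weights on $J$ are functions of this sequence and $S_J$.*

*Conditional counts.* Fix a level $\ell$. For $Q\in\mathcal D_\ell$, let $k_Q(J)$ be the number of $t\in J$ with $X_t\in Q^*$. Its mean is at most $\lambda_J=3^d|J|/N_\ell$. For any random variable $Y$ with at most $2^{m'}$ values, we claim that

$$E\sum_Q\big(E[k_Q(J)\mid Y]-2\lambda_J\big)_+\le3^dm'.\tag{2.6}$$

Since $e^x\le1+2x$ on $[0,1]$, every fixed family $\mathcal W$ of cubes satisfies

$$E\exp\Big\{3^{-d}\sum_{Q\in\mathcal W}\big(k_Q(J)-2\lambda_J\big)\Big\}\le1.$$

The expected maximum of the exponent over $2^{m'}$ families is therefore at most $m'$. For each value of $Y$, take the family on which the summand in (2.6) is positive. This proves the claim.

Write

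$$\bar k_Q(J)=E[k_Q(J)\mid S_J],\qquad g_Q(J)=\big(\bar k_Q(J)-2\lambda_J\big)_+.$$

We next show that for adjacent intervals $J,J'$ of equal length, in either order, with $\lambda=\lambda_J$,

$$E\sum_Qk_Q(J)\,g_Q(J')\le C\lambda m'.\tag{2.7}$$

Suppose first that $J$ precedes $J'$, with common endpoint $v$. The variable $S_{J'}$ is a function of $c_v$ and the nodes after time $v$. Thus $k_Q(J)$ and $g_Q(J')$ are independent given $c_v$. Moreover,

$$E[g_Q(J')\mid c_v]\le E[k_Q(J')\mid c_v]\le\lambda.$$

The left side of (2.7) is consequently at most

$$2\lambda\,E\sum_Qg_Q(J')+\lambda\,E\sum_Q\big(E[k_Q(J)\mid c_v]-2\lambda\big)_+,$$

and (2.6) applies to both terms.

Now suppose that $J$ follows $J'$. By (P) we may replace $k_Q(J)$ by $\bar k_Q(J)\le2\lambda+g_Q(J)$. Using $g_Q(J')\le\bar k_Q(J')$ and (P) again, we obtain the bound

$$2\lambda\,E\sum_Qg_Q(J')+E\sum_Qk_Q(J')\,g_Q(J).$$

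The last term is covered by the first case. This proves (2.7).

*Free nodes.* Let $\ell_0\le\ell\le L$. Divide $(0,n]$ into dyadic blocks $B$ of the greatest length for which $\lambda_B\le1/8$. For $t\in B$, the set $B\setminus\{t\}$ is the disjoint union of intervals $J_0,J_1,\dots$. Here $J_i$ is the dyadic sibling of the interval of length $2^i$ that contains $t$.

Let $Q\in\mathcal D_\ell$ be the cube containing $X_t$. We call $t$ *$\ell$-free* if

$$\sum_ig_Q(J_i)\le\tfrac14\qquad\text{and}\qquad\bar k_Q(B)\le\tfrac12.\tag{2.8}$$

Let $T_\ell$ be the set of indices that are not $\ell$-free. We prove

$$E|T_\ell|\le\Gamma/N_\ell,\tag{2.9a}$$

$$E\sum_{t\notin T_\ell}w_t^2\le4V_\ell.\tag{2.9b}$$

The number of indices violating the first condition in (2.8) is at most $4\sum_{J,J'}\sum_Qk_Q(J)g_Q(J')$. The outer sum runs over ordered pairs of siblings inside the blocks. By (2.7), each of the at most $\Lambda$ lengths contributes at most $Cnm'/N_\ell$ to the expectation.

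If the second condition fails for $Q$, then $\bar k_Q(B)\le2g_Q(B)$. By (2.6), the expected number of indices violating it is at most $Cm'$ per block. There are at most $1+Cn/N_\ell$ blocks. Since $N_\ell\le C\Gamma^{1/2}$ and $m\le n$, we obtain (2.9a) when $C_1$ is large.

To prove (2.9b), fix $t$. Condition on $X_t$ and on the states at the endpoints of $\{t\},J_0,J_1,\dots$. This determines $w_t$ and determines whether $t$ is free. If it is free, then by (P) the conditional mean number of other nodes of the block in $Q^*$ is

$$\sum_i\bar k_Q(J_i)\le2\lambda_B+\tfrac14\le\tfrac12.$$

So with conditional probability at least $1/2$ there is no such node. In that case $w_t$ equals

$$\mu_{B,Q}=\sum_{u\in B}w_u\psi_Q(X_u).$$

Each pair $(B,Q)$ arises in this way from at most one $t$. Hence

$$E\sum_{t\notin T_\ell}w_t^2\le2\sum_{B,Q}E\big[\mu_{B,Q}^2\,;\ \bar k_Q(B)\le\tfrac12\big].$$

When $\bar k_Q(B)\le1/2$, the variable $\mu_{B,Q}$ vanishes with probability at least $1/2$ given $S_B$. By the Cauchy–Schwarz inequality, its conditional second moment is then at most twice its conditional variance.

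By (P), these variances sum over $B$ to the variance of $\sum_tw_t\psi_Q(X_t)$ given the states at all block endpoints. The expectation of that variance is at most the term of $V_\ell$ indexed by $Q$. This proves (2.9b).

*Combining the levels.* Put $T_{\ell_0-1}=\{1,\dots,n\}$. An index outside $T_L$ lies in $T_{\ell-1}\setminus T_\ell$ for some $\ell_0\le\ell\le L$. The Cauchy–Schwarz inequality and (2.9) give

$$E\sum_{t\notin T_L}|w_t|\le C\sum_{\ell=\ell_0}^L(\Gamma V_\ell/N_\ell)^{1/2}.\tag{2.10}$$

For all but $3^d|T_L|$ cubes $Q\in\mathcal D_L$, the set $Q^*$ contains no node with index in $T_L$. Since $I(\psi_Q)\ge1/N_L$, it follows that

$$\sum_{Q\in\mathcal D_L}\Big|\sum_tw_t\psi_Q(X_t)-I(\psi_Q)\Big|\ge1-\frac{3^d|T_L|}{N_L}-3^d\sum_{t\notin T_L}|w_t|.$$

The left side has expectation at most $(N_LV_L)^{1/2}\le C(\Gamma V_L/N_L)^{1/2}$. By (2.9a), the second term on the right has expectation at most $1/8$. With (2.10) this yields (2.4). □

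## 3. A nonlinear algorithm

This section gives the construction behind (1.4).

*Proof of Theorem 2.* Put $n_0=cn/\Lambda^3$. Let $W$ be the largest power of $2^d$ not exceeding $\min(cm/\Lambda,n_0)$. Divide $D$ into $W$ dyadic *regions*. They are processed simultaneously. Each uses $C\Lambda$ bits and reacts only to the nodes that fall in it.

Define

$$K=(n_0/W)^{1/2},\qquad R=K^{\beta/(3+\bar\alpha-\beta)},\qquad B=R^{1+\bar\alpha},\tag{3.1}$$

so that $1\le R\le K$. Let $\ell_0$ and $L$ now denote the largest levels with $N_{\ell_0}\le WK$ and $N_L\le WKR$. Write

$$N=N_L,\qquad h=2^{-L},\qquad a=a_L,\qquad\Delta=Ba.$$

We describe the algorithm on an unending stream, and then check that it stops by time $n$.

On each cube of $\mathcal D_L$ place a copy of a fixed product Gauss rule that is exact for degree $\lceil s\rceil$. Denote all the resulting points by $z_j$ and their weights by $\lambda_j\in(0,1/N]$. Let the seed supply independent variables $U_j$, uniform on $[0,\Delta)$. Define

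$$\sigma_j(y)=(y-U_j)\bmod\Delta,\qquad\tau_j(y)=y-\sigma_j(y).$$

Thus $\sigma_j$ takes values in $[0,\Delta)$, and $\tau_j$ is constant between its jumps at $U_j+\Delta\mathbb Z$. For fixed $y,y'$, integration over $U_j$ gives

$$E[\sigma_j(y)-\sigma_j(y')]=0,\qquad E[\sigma_j(y)-\sigma_j(y')]^2\le\Delta|y-y'|.\tag{3.2}$$

We use two ways of approximating $f(z_j)$.

*Evaluation at a prescribed point.* Fit the cube $Q\in\mathcal D_L$ containing $z_j$. Wait for one more node $X\in Q$, and put

$$\zeta_j=p(z_j)+f(X)-p(X).$$

The waiting time is of order $N$, and $|\zeta_j-f(z_j)|\le2C_0a$. The law of $p$ is the same for all $z_j\in Q$, and the Gauss rule integrates $Ep$ exactly. Therefore

$$\sum_j\lambda_jE\zeta_j=I(f).\tag{3.3}$$

*Evaluation at a random point.* Suppose that $s>1$, and put $u=(N/W)^{1/(sd)}$. Surround the points $z_j$ by disjoint cubes of side $chu^{1-s}$. Wait for a node $X$ in any of these small cubes in the region. The index $J$ of that cube is uniform among the indices of the region.

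Store $X$ and $f(X)$. Then fit a dyadic cube inside the region that has side comparable to $uh$ and contains the cube of $\mathcal D_L$ to which $z_J$ belongs. Put

$$\xi_J=f(X)-p(X)+p(z_J).$$

The gradient bound in Lemma 1 gives

$$|\xi_J-f(z_J)|\le C\,hu^{1-s}(uh)^{s-1}=Ca.\tag{3.4}$$

Both waiting times are of order

$$W(N/W)^{1-\beta}.\tag{3.5}$$

If $s\le1$, take small cubes of side $ch$ and put $\xi_J=f(X)$. Then (3.4) and (3.5) hold again. So a random point is cheaper to evaluate than a prescribed one by the factor $(N/W)^\beta$.

*The estimator.* The output is $Z=Z_1+Z_2$. The first part is

$$Z_1=\sum_j\lambda_j\tau_j(\zeta_j),$$

where the $\zeta_j$ are independent evaluations of the first kind. Most of them need not be carried out.

Each region visits its cubes of level $\ell_0$ in turn, fits the current cube, and treats the points $z_j$ in it one at a time. If $p$ is a fit at level $\ell$ around $z_j$, then every possible value of $\zeta_j$ lies in

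$$[\,p(z_j)-3C_0a_\ell,\ p(z_j)+3C_0a_\ell\,].\tag{3.6}$$

If this interval contains no jump of $\tau_j$, then $\tau_j(\zeta_j)$ is already known. Otherwise we fit the cube of the next level around $z_j$ and repeat the test. Only if the test fails at level $L$ do we draw $\zeta_j$, from fresh observations. We may therefore regard all the $\zeta_j$ as drawn in advance, independently of each other and of the $U_j$.

For the second part, each region makes $\lceil BN/W\rceil$ evaluations at random points. It averages the numbers $\lambda_J\sigma_J(\xi_J)$ and multiplies the average by its number of points $z_j$. The sum of these quantities over the regions is $Z_2$.

At any time a region stores at most two fits, one observation, and a bounded number of counters and sums. Rounding these to $C\Lambda$ digits preserves the bounds above and changes the sums negligibly. The total memory is at most $m$ bits.

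*The mean-square error.* Given the seed, $Z_2$ has mean $\sum_j\lambda_j\bar\sigma_j$, where $\bar\sigma_j$ is the average of $\sigma_j$ over the law of $\xi_j$. That law does not depend on the seed. The conditional variance of $Z_2$ is at most $C\Delta^2/(BN)$. Furthermore,

$$Z_1+\sum_j\lambda_j\bar\sigma_j=\sum_j\lambda_j\zeta_j+\sum_j\lambda_j\big[\bar\sigma_j-\sigma_j(\zeta_j)\big].$$

By (3.3), the first sum on the right has mean $I(f)$, and its variance is at most $Ca^2/N$. Given the $\zeta_j$, the brackets in the second sum are independent. By (3.2) and (3.4) they have mean zero and second moment at most $Ca\Delta$. Hence

$$E[Z-I(f)]^2\le\frac{CBa^2}{N}\le C(WK)^{-2\alpha-1}R^{\bar\alpha-2\alpha}=C(Wn_0)^{-\alpha-1/2}(W/n_0)^\gamma.\tag{3.7}$$

Since $W\approx m$ and $n_0\approx n$, this is the bound (1.4).

*The number of observations.* The following estimates hold simultaneously in all regions, except with a probability smaller than any prescribed power of $1/n$. There are only polynomially many waits, so each lasts at most $C\Lambda$ times its stated order.

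The fits at level $\ell_0$ take at most

$$C\Lambda\,(N_{\ell_0}/W)\,N_{\ell_0}\le C\Lambda n_0$$

steps.

The test (3.6) can fail at level $\ell$ only if $f(z_j)$ is within $4C_0a_\ell$ of $U_j+\Delta\mathbb Z$. These events are independent for different $j$ and have probability at most $Ca_\ell/\Delta$. By Chernoff's bound, at most $C(N/W)a_\ell/\Delta+C\Lambda$ of them occur in a region. Each failure costs at most $C\Lambda N_\ell$ steps. Now $N_\ell\le N\le n_0$, and

$$\frac NW\,\frac{a_\ell}{\Delta}\,N_\ell=\frac{N^2}{WB}\Big(\frac N{N_\ell}\Big)^{\alpha-1}\le\frac{Cn_0R^2R^{\bar\alpha-1}}B=Cn_0.$$

All levels together therefore take at most $C\Lambda^3n_0$ steps.

Finally, by (3.5) and (3.1), the random evaluations take at most

$$C\Lambda\,BW(KR)^{2-\beta}=C\Lambda WK^2=C\Lambda n_0$$

steps.

For small $c$ the total is less than $n$. If some region has not finished by time $n$, we output zero, which adds a negligible term to (3.7). □

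## 4. The error of general algorithms

This section proves Theorem 3. The argument of §2 is not available, because a general algorithm has no weights. Instead we take a random integrand $f$, determined by a vector $\theta$, and fix a seed for which the average error does not exceed its mean over the seeds.

It is convenient to let the nodes be the points of a Poisson process of unit intensity on $D\times(0,2n]$, ordered by the second coordinate, which we call time. The algorithm receives the first $n$ points, and its output is zero if there are fewer. With a counter this needs at most $3m$ bits, and it adds an exponentially small term to the error.

For $A\subset D$ and a time interval $J$, let $\eta_A(J)$ be the number of points in $A\times J$ minus its mean. Put

$$Y_A(J)=e^{|A||J|}\,1\{A\times J\text{ is empty}\}-1.$$

For a random variable $H$, let $\|H\|_*$ be the $L^2$ norm of its conditional expectation given $\theta$ and the final state. The error $e=Z-I(f)$ then satisfies

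$$|E\,eH|\le\|e\|_2\,\|H\|_*.\tag{4.1}$$

Given $\theta$ and the states at finitely many times, the pieces of the Poisson process between these times are independent. The law of each piece depends only on $\theta$ and its two end states.

Let the intervals $J$ partition $(0,2n]$. Suppose that $H_J$ is a function of $\theta$ and the points with times in $J$, and that $E[H_J\mid\theta]=0$. Let $\mathcal S_J$ consist of the states at the endpoints of $J$, and possibly at its midpoint. The variables $E[H_J\mid\theta,\mathcal S_J]$ are martingale differences, so

$$\Big\|\sum_JH_J\Big\|_*^2\le\sum_JE\big(E[H_J\mid\theta,\mathcal S_J]\big)^2.\tag{4.2}$$

We need two lemmas.

**LEMMA 2.** *Let $V$ be a vector of at most $Cn$ independent centered variables with $Ee^{c|V_j|}\le C$. If $M$ takes at most $2^{3m}$ values, then $E|E[V\mid M]|^2\le C\Lambda^2m$.*

*Proof.* Truncating the coordinates at $C\Lambda$ and recentering changes $V$ by $O(1)$ in $L^2$. Let $u(M)$ be a unit vector in the direction of $E[V\mid M]$. The quantity to be bounded is at most the expected maximum of $\langle u,V\rangle^2$ over the possible values $u$ of $u(M)$. Hoeffding's inequality and a union bound finish the proof. □

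**LEMMA 3.** *Let $m\le N\le Cn$. For $j\le CN$, let $A_j$ and $Q_j$ be mutually disjoint sets of measure at most $C/N$. Let $R_j(J)$ be either*

$$Y_{A_j}(J)+\eta_{A_j}(J)\qquad\text{or}\qquad\eta_{Q_j}(J)\,Y_{A_j}(J),$$

*where the $Q_j$ may be empty in the first case. Let the $g_j$ be functions of $\theta$ with $E\max_jg_j^2\le C\Lambda$. If the blocks $B$ form a dyadic partition of $(0,2n]$ with common length at most $CN$, then*

$$\Big\|\sum_B\sum_jg_jR_j(B)\Big\|_*^2\lesssim nm/N.$$

*Proof.* Mark the two halves of an interval by the signs $-$ and $+$. Since $1+Y=(1+Y_-)(1+Y_+)$ and $\eta=\eta_-+\eta_+$, we have in the two cases

$$R=R_-+R_++Y_-Y_+,$$

$$R=R_-+R_++\eta_-(1+Y_-)\cdot Y_++Y_-\cdot\eta_+(1+Y_+).$$

Apply these identities until the intervals have a length $b\le m$. The remaining variables $R_j(J)$ are independent and centered, with variance at most $C(b/N)^2$. Their total contribution has second moment $\lesssim(n/b)N(b/N)^2\le nm/N$.

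Each interval $J$ that was split contributes at most two sums of the form

$$H_J=\sum_jg_jU_j(J_-)V_j(J_+).$$

Here the vector $U$ satisfies the hypothesis of Lemma 2. The $V_j$ are independent and centered, with variance at most $C|J|/N$.

Let $\hat U$ be the conditional mean of $U$ given $\theta$ and the end states of $J_-$. By conditional independence, replacing $U$ by $\hat U$ does not change the conditional mean of $H_J$ given $\theta$ and the three states. Since $V$ is independent of $(\theta,\hat U)$, the second moment of that conditional mean is at most

$$\frac{C|J|}N\,E\big[\max_jg_j^2\,|\hat U|^2\big]\lesssim\frac{|J|\,m}N.$$

In the last step Lemma 2 is applied given $\theta$ and the initial state of $J$. By (4.2), the intervals of any one length contribute $\lesssim nm/N$. There are $O(\Lambda)$ lengths, and the triangle inequality completes the proof. □

*Proof of Theorem 3.*

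*The random integrand.* Choose a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\varphi(x-j)=1$. Let $L$ be the first level with $N_L\ge n$. With independent standard normal $\theta_{\ell j}$, put

$$f(x)=\sum_{\ell=0}^La_\ell\sum_{j\in\{0,\dots,2^\ell\}^d}\theta_{\ell j}\,\varphi(2^\ell x-j).\tag{4.3}$$

It suffices to prove (1.5a) for this integrand. Indeed, by (2.1) we have $f/\Lambda^2\in F$ except with probability $e^{-c\Lambda^2}$. An algorithm for $F$, with its output clipped to $[-1,1]$, therefore gives one for (4.3) at the cost of a power of $\Lambda$ and a negligible additive term.

Similarly, by (2.2), a Gaussian field of smoothness $s$ has the law of $(C\Lambda)^{-1/2}f$ plus an independent Gaussian field. The latter can be made part of the seed, added to the observations, and its integral subtracted at the end.

For $Q\in\mathcal D_\ell$ define

$$\rho_Q=a_\ell^{-1}\sum_{j:\ 2^{-\ell}j\text{ is a vertex of }Q}\theta_{\ell j},\qquad H_\ell=\sum_{Q\in\mathcal D_\ell}\rho_Q\,\eta_Q\big((0,2n]\big).$$

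The covariance of $\rho_Q$ and $f(x)$ is one for $x\in Q$ and zero for $x\notin Q^*$. We shall show that $\|H_L\|_*$ is small, and then that this forces a large error.

*Two consecutive levels.* For $m<N_\ell\le N_L$ we claim that

$$\|H_\ell-H_{\ell-1}\|_*^2\lesssim nmN_\ell^{2\alpha-1}.\tag{4.4}$$

Let $Q'$ be the parent of $Q\in\mathcal D_\ell$. Put

$$g_Q=a_\ell(\rho_Q-\rho_{Q'}),\qquad A_Q=(D\cap Q'^*)\setminus Q.$$

Then $a_\ell(H_\ell-H_{\ell-1})=\sum_Qg_Q\eta_Q$. The Gaussian variable $g_Q$ has bounded variance, and it is uncorrelated with $f(x)$ for every $x\in D\setminus A_Q$.

Split $\mathcal D_\ell$ into $6^d$ families in each of which the sets $Q'^*$ are disjoint, and fix one family. Within it the $g_Q$ are independent. Divide time into dyadic blocks $B$ of length comparable to $N_\ell$, and write

$$\eta_Q(B)=\eta_Q(B)\big(1+Y_{A_Q}(B)\big)-\eta_Q(B)\,Y_{A_Q}(B).$$

Lemma 3 handles the second term. For the first, put

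$$H_B=\sum_Q\zeta_Q\,\eta_Q(B),\qquad\zeta_Q=g_Q\big(1+Y_{A_Q}(B)\big).$$

Let $M$ and $M'$ be the states at the beginning and end of $B$. There are $O(n/N_\ell)$ blocks, so by (4.2) it remains to prove

$$E\big(E[H_B\mid\theta,M,M']\big)^2\lesssim m.\tag{4.5}$$

Condition also on the set $\Pi$ of points of the block that lie outside the cubes of the family. This can only increase the left side. The set $\Pi$ determines for which $Q$ the set $A_Q\times B$ is empty. For all other $Q$ we have $\zeta_Q=0$.

Let $f_0$ be the restriction of $f$ to the complement of the empty sets $A_Q$. Given $\Pi$, the vector $\zeta$ is independent of $f_0$, and its coordinates are independent centered Gaussians of bounded variance.

Every value observed in the block is a value of $f_0$. Thus $M'$ is a function of $M,\Pi,f_0$ and the points of the block inside the cubes. Those points are independent of $(\theta,M,\Pi)$. Consequently the vector

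$$v=\big(E[\eta_Q(B)\mid\theta,\Pi,M,M']\big)_Q$$

depends on $\theta$ only through $f_0$. So does the matrix

$$G_M=E[vv^T\mid\theta,\Pi,M],$$

which is defined in this way for every possible initial state. We have $\|G_M\|\le C$ because the $\eta_Q(B)$ are independent with bounded variance. Lemma 2 gives $\operatorname{tr}G_M\le C\Lambda^2m$.

The state $M$ may depend on $\zeta$, so we bound the left side of (4.5) by

$$E\max_M|G_M^{1/2}\zeta|^2.$$

Given $\Pi$ and $f_0$, each norm in this maximum is a $C$-Lipschitz function of a standard Gaussian vector, with mean at most $C\Lambda\sqrt m$. Gaussian concentration and a union bound over the $2^{3m}$ states prove (4.5), and hence (4.4).

At the last level with $N_\ell\le m$ we have $EH_\ell^2\le Cna_\ell^{-2}\le Cnm^{2\alpha}$. Summing the increments (4.4) from that level gives

$$\|H_L\|_*^2\lesssim nm^{2\alpha}+mn^{2\alpha}.\tag{4.6}$$

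*The finest level.* Let $A_j$ be the union of the cubes of $\mathcal D_L$ with vertex $2^{-L}j$. Take $Y_{A_j}$ and $\eta_{A_j}$ over the whole time interval, and put

$$H=a_L^{-1}\sum_j\theta_{Lj}\,(1+Y_{A_j}).$$

If no point falls in $A_j$, the output does not depend on $\theta_{Lj}$. Hence $E\,ZH=0$. On the other hand,

$$E\,I(f)H=\sum_j\int_D\varphi(2^Lx-j)\,dx=1.$$

Thus $E\,eH=-1$. Now write

$$H=a_L^{-1}\sum_j\theta_{Lj}\;-\;H_L\;+\;a_L^{-1}\sum_j\theta_{Lj}\,(Y_{A_j}+\eta_{A_j}).\tag{4.7}$$

The Gaussian variable $a_L^{-1}\sum_j\theta_{Lj}-\sum_j\theta_{0j}$ is uncorrelated with every $f(x)$, so it is independent of $e$. The first term of (4.7) therefore contributes at most $C\|e\|_2$ to $|E\,eH|$.

The second term is controlled by (4.6). For the third, split the $A_j$ into $2^d$ families of disjoint sets. Lemma 3 shows that its squared $*$-norm is $\lesssim mn^{2\alpha}$. By (4.1),

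$$1\lesssim Ee^2\,\big(nm^{2\alpha}+mn^{2\alpha}\big),$$

which is (1.5a).

*The bound (1.5b).* Choose a level with $N=N_\ell$ comparable to $\Lambda^3\sqrt{nm}$. Let

$$f_\theta=ca_\ell\sum_Q\theta_Q\psi_Q\in F,$$

where the $\theta_Q$ are independent random signs and $\psi_Q$ is now a rescaled nonnegative bump supported in $Q$. Changing one sign changes the integral by $2\varepsilon$, where $\varepsilon$ is comparable to $N^{-\alpha-1}$.

Divide time into at most $1+Cn/N$ equal blocks $B$ of length at most $N$. Fix $\theta$, and let $P_\theta$ be the law of the states at the block endpoints. Let $\hat Y_Q(B)$ be the conditional mean of $Y_Q(B)$ given these states, and put

$$\omega_Q=\sum_BE\hat Y_Q(B)^2.$$

By Lemma 2, the average of $\omega_Q$ over $Q$ is at most $C\Lambda^2m(1+n/N)/N=o(1)$, uniformly in $\theta$.

Let $P_\theta^Q$ be the law of the states given that no point ever falls in $Q$. It does not depend on $\theta_Q$. Its density with respect to $P_\theta$ is $\prod_B(1+\hat Y_Q(B))$, and the partial products form a martingale starting at one. Stopped on leaving $[0.9,1.1]$, this martingale has variance at most $1.21\,\omega_Q$. The density is therefore at least $0.9$ except with probability $121\,\omega_Q$.

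For the event $\Omega_\theta=\{|Z-I(f_\theta)|<\varepsilon\}$ it follows that

$$P_\theta^Q(\Omega_\theta)\ge0.9\,\big[P_\theta(\Omega_\theta)-121\,\omega_Q\big].$$

The two events corresponding to the two values of $\theta_Q$ are disjoint, so the left side has average at most $1/2$ over $\theta$. Averaging also over $Q$, we find that $P_\theta(\Omega_\theta)$ has average at most $5/9+o(1)$. The mean-square error is thus at least $\varepsilon^2/3\approx(nm)^{-\alpha-1}$. □
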